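# The Price of Heterogeneity in Hierarchical Federated Learning by Majority Vote

Claude

*Autonomous unpublished manuscript*

**Abstract**—In sign-based hierarchical federated learning, an edge server learns about its $M$ devices through majority votes. Drift correction by full-precision gradient anchors steps outside this channel. We determine what heterogeneity costs when votes are the only uplink. Let $G$ bound the size of the local gradients and let $n=\ln(G/\varepsilon)$. We prove that $\Theta(n\min\{n,\ln M\})$ votes per coordinate are necessary and sufficient, both to compute the global gradient to accuracy $\varepsilon$ and to reach an $\varepsilon$-stationary point of a well-conditioned problem. The best error after $R$ votes per coordinate is therefore $G\exp(-\Theta(\sqrt R+R/\ln M))$, and no majority-vote method converges linearly at a rate independent of the cluster size. The lower bound holds in every dimension. It allows memory, randomization, adaptive voting weights, and coding across coordinates. We also obtain tight bounds for multi-bit ballots and for entrywise bounded gradients, and we find the leading constant at high accuracy: one bit of the average costs $\frac12\log_2M+O(\ln\ln M)$ votes.

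**Index Terms**—Hierarchical federated learning, majority vote, SignSGD, data heterogeneity, communication lower bounds.

## I. Introduction

Federated learning (FL) minimizes an average of losses held by many devices, and its main expense is often the uplink. SignSGD with majority vote [2] reduces this expense drastically. Each device submits one bit per coordinate, and only the winning side is retained. In some systems the winner is all that the server obtains, as with one-bit over-the-air aggregation [3] and secure voting [4].

A majority, however, behaves like a median, whereas the objective is a mean. Kazemi, Azimi-Abarghouyi, Fodor, and Fischione [1] study sign-based training in hierarchical FL (HFL), with votes at the edge and averaging at the cloud. Their bound for the basic method has a floor proportional to the dissimilarity between clusters. They remove it with *gradient anchors*, which are averages of local gradients uploaded at full precision. They accept this upload as the price of the correction [1, Remark 2], and they leave heterogeneity inside a cluster open [1, Remark 3].

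This raises a basic question. Can the anchor itself be obtained by voting, and what is the least that any method must pay for it? The question is not tied to one algorithm, because for quadratic losses finding a stationary point is the same task as computing an anchor. An anchor of relative accuracy $e^{-n}$ can be written with $O(n)$ bits per coordinate, so one might expect $O(n)$ votes to suffice. We show that large heterogeneous clusters need $\Theta(n^2)$.

### A. Related Literature

The gap between median and mean aggregation was analyzed in [5]. Proposed remedies include randomized signs [6], variance reduction [7], and weighted voting [9]. In [7], a deterministic majority of randomized signs has a floor of order $M^{-1/2}$, while randomizing the server as well gives a polynomial rate. Jiang, Li, and Zhang [8] recently proved that the former method can fail even with exact gradients. They recover optimal rates by replacing the vote with numerical averaging. Majority vote has also been shown to be the most robust binary aggregator [10]. These results concern particular update rules or a single aggregation step. They do not limit what an arbitrary sequence of votes can achieve.

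Algorithm-independent bounds are known for distributed optimization [11] and mean estimation [12], [13] when the receiver reads each message. In that model, $O(n)$ bits per device and coordinate suffice for our problem. Computation rates that decay logarithmically in the number of users occur for Gaussian networks [14], where the cause is the growing entropy of the sum. In our problem the answer has $O(n)$ bits per coordinate for every $M$, so counting output bits cannot give the result.

Our protocols use known ingredients: stochastic rounding [16], dithering [17], counting by threshold queries [18], coding for defective memories [19], compression of gradient differences [20], and dyadic partial sums [21]. The main new ingredient is the converse. Its first step is related in spirit to convolution inequalities on binary cubes [15].

### B. Contributions

To our knowledge, this is the first tight characterization of averaging and learning over all majority-vote protocols.

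- We determine the number of votes needed for a gradient anchor, up to absolute constants, for all dimensions, network sizes, and ballot alphabets (Theorems 1 and 2). We also find the leading constant at high accuracy (Theorem 3).
- We prove an entropy inequality that limits what adaptive votes reveal about a sum (Lemma 2). It separates voting from counting, and intra-cluster from inter-cluster heterogeneity.
- We give a learning algorithm whose entire uplink consists of majority votes. It tolerates heterogeneity within and across clusters, and it meets the lower bound on well-conditioned problems (Theorem 4).

*Notation:* Bold letters denote vectors, and $\mathbb I\{\cdot\}$ is an indicator. Shannon entropy $H$ and differential entropy $h$ are in nats. The volume of a set $\mathcal E$ is $|\mathcal E|$. The symbols $\lesssim$, $\asymp$, $O$, and $\Theta$ hide absolute constants, unless a subscript indicates otherwise.

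## II. Hierarchical Edge–Cloud Voting

There are $Q\ge1$ clusters of $M\ge2$ devices each, and $N=QM$. Device $k$ of cluster $q$ holds a loss $f_{qk}:\mathbb R^d\to\mathbb R$. The global loss is $\mathcal F=\frac1N\sum_{q,k}f_{qk}$.

In a *vote*, each device of one cluster submits a real *ballot* $V_k$, and the outcome

$$\mathbb I\Big\{\sum_{k=1}^M V_k>0\Big\}$$

is announced. A ballot is a measurable function of the device's own data that takes at most $K\ge2$ values. The vote is *plain* if all ballots have the form $2z_k-(K-1)$ with digits $z_k\in\{0,\dots,K-1\}$. A plain vote with $K=2$ is the usual majority vote.

A *protocol* chooses the next cluster and its ballot functions, or stops and produces an output. These choices may depend arbitrarily on a shared random seed and on all earlier outcomes in all clusters. Local computation, the backhaul, and the downlink are free. The protocol has *cost* at most $R$ if, on every admissible input, each cluster holds at most $dR$ votes in expectation. One local step of HierSignSGD [1] costs $1$.

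With $K=2$, this model includes signs of momenta, error feedback, randomized signs, arbitrary weights and thresholds, and ballots that mix coordinates. Sampling noise and additive receiver noise can be included in the seed. Our lower bounds cover the whole model, while our upper bounds use only plain votes.

## III. The Price of a Gradient Anchor

Suppose that each device holds a vector $\mathbf x_{qk}\in\mathbb R^d$, such as its gradient at the current model. The task is to output $\hat{\mathbf x}$ with

$$\mathbb E\|\hat{\mathbf x}-\bar{\mathbf x}\|_1\le\varepsilon,\qquad \bar{\mathbf x}=\frac1N\sum_{q,k}\mathbf x_{qk},\tag{1}$$

for every input satisfying

$$\frac1N\sum_{q,k}\|\mathbf x_{qk}\|_1\le G.\tag{2}$$

For gradients, (2) holds with $G=\zeta+\|\nabla\mathcal F\|_1$, where $\zeta$ is the dissimilarity measure of [1] taken over devices. Define

$$\varphi_K(n)=n+\frac{n\min\{n,\ln M\}}{\ln K},\qquad \Phi(y)=\varphi_K\big(\ln(e+y)\big).$$

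The function $\Phi$ is increasing and concave on $[0,\infty)$, because $\ln(e+y)$ and $\ln^2(e+y)$ are.

### A. Pseudocode

Split each cluster into at most three *groups* of size at most $M/2$. A plain vote reports whether $\sum_kz_k\ge\theta_0$, where $\theta_0=\lfloor M(K-1)/2\rfloor+1$.

Let $\Gamma$ be the total of the digits held by a group of size $g$, and let $1\le\theta\le g(K-1)$ be an integer. Then $0\le\theta_0-\theta\le(M-g)(K-1)$. The other devices can thus submit prescribed digits with total $\theta_0-\theta$, and the vote tests whether $\Gamma\ge\theta$. For public numbers $o$ and $s>0$, doubling followed by bisection finds $\lfloor(\Gamma-o)/s\rfloor$ with

$$O\Big(\ln\Big(e+\frac{|\Gamma-o|}{\max\{s,1\}}\Big)\Big)\ \text{ votes}.\tag{3}$$

**Algorithm 1:** $\mathtt{VoteAvg}(\{\mathbf x_{qk}\};G,\varepsilon)$

1. Set $\gamma=N\varepsilon^2/(dG)$. Each device forms $\mathbf y_{qk}=\lfloor\mathbf x_{qk}/\gamma+\mathbf u_{qk}\rfloor$, where all entries of the $\mathbf u_{qk}$ are independent and uniform on $[0,1)$.
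2. Treat each group, each coordinate, and the positive and negative parts separately. For $j=0,1,\dots$, use one vote to test whether some member holds a value of at least $K^j$. If none does, stop. Otherwise find the total of the $j$th base-$K$ digits by (3).
3. The cloud outputs $\hat{\mathbf x}=\frac\gamma N\sum_{q,k}\mathbf y_{qk}$.

**Lemma 1.** *Step 2 computes the exact sum of any integers $y_1,\dots,y_M$ held in a cluster with $O(\Phi(\sum_k|y_k|))$ plain votes. Under (2), Algorithm 1 has cost $O(\Phi(G/\varepsilon))$ and satisfies $d\,\mathbb E\|\hat{\mathbf x}-\bar{\mathbf x}\|_2^2\le\varepsilon^2$, which implies (1).*

*Proof:* See Appendix A.

### B. Complexity Analysis

No protocol improves on Algorithm 1 by more than a constant factor.

**Theorem 1.** *Let $n=\ln(G/\varepsilon)\ge4$. For all $d$, $Q$, $M$, and $K$, the least cost of achieving (1) under (2) is*

$$R^\star\asymp n+\frac{n\min\{n,\ln M\}}{\ln K}.$$

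*For majority votes, $R^\star\asymp n\min\{n,\ln M\}$.*

Condition (2) permits a few devices with large gradients. The next theorem shows that the quadratic law persists without such devices, and locates where it begins.

**Theorem 2.** *Replace (2) by the stronger condition $\|\mathbf x_{qk}\|_\infty\le G/d$ for all $q,k$. Let*

$$n_1=\ln\frac{G}{\varepsilon\sqrt Q}\ge4,\qquad n_2=\max\Big\{0,\ \ln\frac{G}{\varepsilon\sqrt{QM}}\Big\}.$$

*Then the least cost of achieving (1) is*

$$R^\star\asymp n_1+\frac{n_2\min\{n_2,\ln M\}}{\ln K}.$$

Thus voting is efficient down to the error $G/\sqrt N$, and the surcharge is counted from that level. For one cluster, this is the $M^{-1/2}$ scale of the floor in [7].

**Theorem 3.** *Let $K=2$, let $M$ exceed an absolute constant, and fix $d$ and $Q$. For either input class, every limit point of $R^\star/\log_2(G/\varepsilon)$ as $\varepsilon\to0$ equals*

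$$\tfrac12\log_2M+O(\ln\ln M).$$

*Proof of Theorems 1–3:* See Appendix C.

All three converses rest on the following inequality.

**Lemma 2.** *There are absolute constants $r_0,C_1$ such that $\Lambda(r)=\frac12\log_2r-C_1\ln\ln r$ is at least $\frac12\ln r$ for $r\ge r_0$, and the following holds. Let $m$ devices hold independent vectors $\mathbf X_1,\dots,\mathbf X_m$, uniform on $[-\frac12,\frac12]^d$. Let $\Pi$ be the outcome sequence of a deterministic protocol that holds $dR$ votes in expectation. For every integer $b\ge1$ with $m/b\ge r_0$,*

$$\frac1d\,h\Big(\sum_{k=1}^m\mathbf X_k\,\Big|\,\Pi\Big)\ge\frac12\ln\frac be-\frac{R\ln K}{\Lambda(m/b)}.\tag{4}$$

*Proof:* See Appendix B.

The idea is that a vote responds to a typical set of $b$ devices only when it is close. Such a close vote is improbable for independent ballots, and arranging one consumes about $\frac12\log_2(m/b)$ other votes. Once arranged, it yields at most $\log_2K$ bits about each device.

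*Remark 1:* The surcharge disappears if the edge server uses the tally. Each digit total in Algorithm 1 then takes one vote, and the cost is $O(n)$ with the same one-bit messages. It also disappears if the devices of each cluster hold identical vectors. They can then act as one device and spell out their rounded vector by unanimous votes. Hence inter-cluster heterogeneity costs $O(n)$, whereas intra-cluster heterogeneity costs $\Theta(n^2)$ in large clusters.

*Remark 2:* Longer ballots do not reduce the number of transmitted bits, since $R^\star\log_2K\gtrsim n\min\{n,\ln M\}$ for every $K$ in Theorem 1. They bring the number of votes down to $O(n)$ exactly when $\ln K\gtrsim\min\{n,\ln M\}$. In large clusters, each ballot must then have the same order of length as a coordinate of the anchor.

## IV. Learning with Majority Votes Alone

We now take $K=2$ and let the devices evaluate exact local gradients, as they do for the anchors in [1]. Let $\|\cdot\|$ be either $\|\cdot\|_\infty$ or $\|\cdot\|_2/\sqrt d$. Its dual $\|\cdot\|_*$ is $\|\cdot\|_1$ or $\sqrt d\|\cdot\|_2$, respectively. Write $\mathcal F^\star=\inf\mathcal F$.

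- **A1) Initial scale:** $\frac1N\sum_{q,k}\|\nabla f_{qk}(\mathbf w^{(0)})\|_1\le G$ and $\mathcal F(\mathbf w^{(0)})-\mathcal F^\star\le G^2/L$.
- **A2) Smoothness:** $\|\nabla f_{qk}(\mathbf v)-\nabla f_{qk}(\mathbf w)\|_*\le L\|\mathbf v-\mathbf w\|$ for all $q,k,\mathbf v,\mathbf w$.
- **A3) Polyak–Łojasiewicz condition [22]:** $\|\nabla\mathcal F(\mathbf w)\|_*^2\ge\frac{2L}{\kappa}(\mathcal F(\mathbf w)-\mathcal F^\star)$ for all $\mathbf w$, where $\kappa\ge1$.

Recomputing the anchor at every step would multiply its price by the number of steps. Algorithm 2 instead assembles each anchor from gradient differences over dyadic time intervals. Long intervals need high relative accuracy, but they are rare. With $n=\ln(G/\varepsilon)$, set

$$T=\lceil32\kappa(n+3)\rceil,\qquad \varepsilon_t=\frac G{\sqrt\kappa}\Big(1-\frac1{16\kappa}\Big)^{t/2},\qquad J=\lceil\log_2(\kappa\log_2M)\rceil .$$

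Let $\gamma_t$ be the largest integer power of two not exceeding $\varepsilon_t/d$.

**Algorithm 2:** $\mathtt{VoteDescent}$. For $t=0,\dots,T-1$:

1. Each device rounds $\nabla f_{qk}(\mathbf w^{(t)})$ to a nearest point $\mathbf g_{qk}^{(t)}$ of $\gamma_t\mathbb Z^d$.
2. If $t=0$, set $\mathbf c^{(0)}=\mathtt{VoteAvg}(\{\mathbf g_{qk}^{(0)}\};2G,\varepsilon_T)$.
3. If $t\ge1$, let the *level* of $t$ be the largest $j\le J$ such that $2^j$ divides $t$. Put
$$t'=t-2^j,\qquad \mathbf x_{qk}=\mathbf g_{qk}^{(t)}-\mathbf g_{qk}^{(t')},\qquad G_t=\varepsilon_{t'}+\sum_{s=t'}^{t-1}\|\mathbf c^{(s)}\|_*.$$
   - If $j<J$, set $\mathbf c^{(t)}=\mathbf c^{(t')}+\mathtt{VoteAvg}(\{\mathbf x_{qk}\};G_t,2^{-j-1}\varepsilon_{t+2^j})$.
   - If $j=J$, sum the integer vectors $\mathbf x_{qk}/\gamma_t$ exactly by Lemma 1, and set $\mathbf c^{(t)}=\mathbf c^{(t')}+\bar{\mathbf x}$.
4. The cloud broadcasts $\mathbf w^{(t+1)}=\mathbf w^{(t)}-\frac1L\|\mathbf c^{(t)}\|_*\,\mathbf s^{(t)}$, where $\|\mathbf s^{(t)}\|\le1$ and $\langle\mathbf c^{(t)},\mathbf s^{(t)}\rangle=\|\mathbf c^{(t)}\|_*$.

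For the $\ell_\infty$ norm, Step 4 is a sign step with $\mathbf s^{(t)}=\operatorname{sgn}(\mathbf c^{(t)})$.

**Theorem 4.** *Let $n=\ln(G/\varepsilon)\ge4$.*

*(a) Under A1–A3, Algorithm 2 satisfies $\mathbb E\|\nabla\mathcal F(\mathbf w^{(T)})\|_*^2\le\varepsilon^2$ at cost $O(\kappa n+n\min\{n,\ln M\})$.*

*(b) Consider the losses*

$$f_{qk}(\mathbf w)=\frac L{2d}\|\mathbf w\|_2^2-\langle\mathbf x_{qk},\mathbf w\rangle\tag{5}$$

*that satisfy A1 at $\mathbf w^{(0)}=\mathbf 0$. They satisfy A2 and A3, with $\kappa=1$ for the Euclidean norm and $\kappa=d$ for the $\ell_\infty$ norm. Every protocol whose output obeys $\mathbb E\|\nabla\mathcal F(\hat{\mathbf w})\|_1\le\varepsilon$ on all of them has cost $\Omega(n\min\{n,\ln M\})$.*

*Proof:* See Appendix D.

Solving $R\asymp n\min\{n,\ln M\}$ for $n$ gives the optimal convergence rate.

**Corollary 1.** *Take the Euclidean norm and $\kappa=O(1)$. For $R$ above a constant, the minimax value of $\mathbb E\|\nabla\mathcal F(\hat{\mathbf w})\|_1$ under A1–A3, over all protocols of cost at most $R$, is*

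$$G\exp\Big(-\Theta\Big(\sqrt R+\frac R{\ln M}\Big)\Big).$$

*Remark 3:* The price is at most additive without A3 as well. Let $\Delta\ge\mathcal F(\mathbf w^{(0)})-\mathcal F^\star$, and run Algorithm 2 with $\varepsilon_t\equiv\varepsilon$, $J=\infty$, and $T=\lceil L\Delta/\varepsilon^2\rceil$. A uniformly chosen iterate then has expected gradient norm $O(\varepsilon)$, at cost $O(L\Delta/\varepsilon^2+n\min\{n,\ln M\})$; see Appendix D. We do not claim that this bound is tight.

## V. Conclusion

Majority votes can replace full-precision anchors under heterogeneity both within and across clusters. The price is $\Theta(n\min\{n,\ln M\})$ votes per coordinate for relative accuracy $e^{-n}$, and no use of memory, weights, or coding lowers its order. An edge server that keeps the tally avoids the surcharge.

The constants in our converse are large, so the results describe scaling and do not predict performance in small clusters. The upper bounds assume reliable votes and full participation. We have not optimized the dependence on large $\kappa$ or the number of cloud rounds.

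## Appendix A: Proof of Lemma 1

Let $Y=\sum_k|y_k|$ and $\ell=\ln(e+Y)$. For each group and sign, Step 2 processes at most $1+\ell/\ln K$ digit positions. Each digit total is at most $\min\{Y,MK\}$. By (3), the number of votes is at most a constant times

$$\Big(1+\frac\ell{\ln K}\Big)\min\{\ell,\ln M+\ln K\}\le2\varphi_K(\ell).$$

For real $x$ and $U$ uniform on $[0,1)$, the integer $y=\lfloor x+U\rfloor$ satisfies $\mathbb Ey=x$, $\mathbb E|y|=|x|$, and $\operatorname{Var}y\le|x|$. Hence

$$d\,\mathbb E\|\hat{\mathbf x}-\bar{\mathbf x}\|_2^2\le\frac{d\gamma^2}{N^2}\cdot\frac{NG}\gamma=\varepsilon^2,\qquad \sum_{q,k}\mathbb E\|\mathbf y_{qk}\|_1\le\frac{NG}\gamma=\frac{dG^2}{\varepsilon^2}.$$

Jensen's inequality over the coordinates and the rounding bounds the cost by $O(\Phi(G^2/\varepsilon^2))=O(\Phi(G/\varepsilon))$. ∎

## Appendix B: Proof of Lemma 2

We use two classical facts. For a real random variable $V$, write $\mathcal L(V,a)=\sup_x\Pr\{x\le V\le x+a\}$.

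*Kolmogorov–Rogozin inequality [23].* There is an absolute $C_0\ge1$ such that, for independent $V_k$ and $a>0$,

$$\mathcal L\Big(\sum_kV_k,a\Big)\le C_0\Big(\sum_k\big(1-\mathcal L(V_k,a)\big)\Big)^{-1/2}.\tag{6}$$

*Sharp Young inequality [24], [25].* The sum of $b$ independent vectors, uniform on sets $\mathcal B_1,\dots,\mathcal B_b\subset\mathbb R^d$, has density at most

$$(e/b)^{d/2}\prod_{k=1}^b|\mathcal B_k|^{-1/b}.\tag{7}$$

For $b\ge2$, this is the $L^\infty$ bound for a convolution of $b$ functions in $L^{b/(b-1)}$, whose sharp constant is $\big(\frac1b(\frac b{b-1})^{b-1}\big)^{d/2}$. For $b=1$ it is immediate.

We may assume that the number of votes is bounded. Indeed, let $\Pi_j$ be the outcome sequence truncated after $j$ votes. Conditioning on $\Pi$ instead of $\Pi_j$ lowers the entropy by at most $H(\Pi\mid\Pi_j)$. This is at most $\ln2$ times the expected number of votes after the $j$th, which tends to zero.

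Put $r=m/b$ and

$$\lambda=\tfrac12\ln r-9\ln\ln r,\qquad u=\lambda^2,\qquad \bar W=\lceil u^2(\sqrt b+1)\rceil,\qquad \alpha=\frac\lambda{m\ln K}.$$

For $r_0$ large enough,

$$16<\lambda\le\tfrac12\ln m,\qquad b\le m/2,\qquad \bar W\le3u^2\sqrt b,\qquad 24C_0u^4e^\lambda\le\sqrt r.\tag{8}$$

**Step 1: A more informative transcript.** We replace each vote by announcements that determine its outcome. Some of them are *disclosures*, in which a device reports a function of its own input. Histories of probability zero are ignored.

At any time, let $\mathcal E$ be the set of inputs consistent with all announcements. Let $\mathcal B_k$ be the set of values of $\mathbf X_k$ consistent with the disclosures of device $k$. The input is conditionally uniform on $\mathcal E$, and $\mathcal E\subseteq\mathcal B=\prod_k\mathcal B_k$. Let $\nu$ be the uniform law on $\mathcal B$. The ballots $V_k$ of the next vote are independent under $\nu$.

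Define $\theta_k(a)=1-\mathcal L(V_k,a)$, computed under $\nu$. If $\sum_k\theta_k(0)\le m/u^2$, take $a=0$. Otherwise choose $a>0$ with

$$\sum_k\theta_k(a)\le\frac m{u^2}<\sum_k\theta_k(a/2).\tag{9}$$

Such an $a$ exists because ballots take finitely many values, so the sum is constant near zero and vanishes for large $a$. In both cases, choose closed intervals $I_k$ of length $a$ with $\nu(V_k\notin I_k)=\theta_k(a)$. Write $S=\sum_kV_k$. The announcements are as follows.

1. Each device discloses $D_k$, which is a blank symbol if $V_k\in I_k$ and is $V_k$ otherwise. If $a=0$, this determines all ballots and the vote ends.
2. An independent $W$, uniform on $\{1,\dots,\bar W\}$, is announced. It is followed by $Z=\operatorname{sgn}(S)\,\mathbb I\{|S|>aW\}\in\{-1,0,1\}$.
3. If $Z=0$, each device discloses $V_k$.

**Step 2: The disclosures reveal little.** Consider the potential $\Psi=\ln(|\mathcal B|^{1-\alpha}/|\mathcal E|)$, which starts at zero. Fix the history before a vote, and fix $W$. Each possible result of the announcements multiplies $|\mathcal E|$ by its conditional probability. It multiplies $|\mathcal B|$ by the $\nu$-probability of the disclosed values. The conditional probabilities cancel in the expectation, so

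$$\mathbb E\,e^{\Psi_{\rm new}-\Psi}\le2\sum_{\mathbf z}\nu(\mathbf D=\mathbf z)^{1-\alpha}+\sum_{\mathbf v:\,|\sum_kv_k|\le a\bar W}\nu(\mathbf V=\mathbf v)^{1-\alpha}.\tag{10}$$

The factor $2$ accounts for $Z=\pm1$. The second sum accounts for $Z=0$ and is absent when $a=0$.

The first sum factors over devices. Let $s=1/(2\log_2K)$, so that $\alpha\le s\le\frac12$ and $K^s=\sqrt2$. With $p_z=\nu(D_k=z)$, the inequalities of Jensen and Hölder give

$$\sum_zp_z^{1-\alpha}\le\Big(\sum_zp_z^{1-s}\Big)^{\alpha/s}\le\big(1+K^s\theta_k(a)^{1-s}\big)^{\alpha/s}\le\exp\Big(\frac\alpha s\sqrt{2\theta_k(a)}\Big).$$

By Cauchy–Schwarz, $\sum_k\sqrt{\theta_k(a)}\le m/u$. Since $\alpha/s=2\lambda/(m\ln2)$, the first sum in (10) is at most $e^{5\lambda/u}$.

For the second sum, cover $[-a\bar W,a\bar W]$ by $4\bar W$ intervals of length $a/2$. By (6) and (9),

$$\nu(|S|\le a\bar W)\le p:=4C_0\bar Wu/\sqrt m.$$

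There are at most $K^m$ ballot vectors, so Hölder's inequality bounds the sum by $K^{m\alpha}p^{1-\alpha}=e^\lambda p^{1-\alpha}$. As $p\ge m^{-1/2}$ and $\lambda\le\frac12\ln m$, we have $p^{-\alpha}\le\exp(\ln^2m/(4m\ln2))\le2$. By (8), the sum is at most $2e^\lambda p\le1/u$.

By Jensen's inequality, each vote therefore raises $\Psi$ in expectation by at most $\ln(2e^{5/\lambda}+\lambda^{-2})\le\ln2+6/\lambda$. Since $\mathcal E\subseteq\mathcal B$, we have $\Psi\ge\alpha\ln(1/|\mathcal B|)$. At termination, it follows that

$$\frac1m\,\mathbb E\ln\frac1{|\mathcal B|}\le\frac{dR\ln K}\lambda\Big(\ln2+\frac6\lambda\Big).\tag{11}$$

**Step 3: A random block stays nearly independent.** Let $A$ be a uniformly random set of $b$ devices, independent of everything else. Consider an observer who knows $A$, all inputs outside $A$, and the announcements so far. For this observer, $(\mathbf X_k)_{k\in A}$ is uniform on a section $\mathcal E_A$ of $\mathcal E$. This section lies in $\mathcal B_A=\prod_{k\in A}\mathcal B_k$. Let $\Psi_A=\ln(|\mathcal B_A|/|\mathcal E_A|)$, which starts at zero.

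A round of disclosures partitions $\mathcal B_A$ into product sets. The expected change of $\Psi_A$ is minus the relative entropy between the two laws that $\mathcal E_A$ and $\mathcal B_A$ induce on this partition, and so is nonpositive. Announcing $W$ changes nothing. Announcing $Z$ leaves $\mathcal B_A$ fixed, and raises $\Psi_A$ in expectation by the observer's conditional entropy of $Z$. We now bound this entropy.

Condition on the announcements up to and including $\mathbf D$, and suppose $a>0$. Then $S=s_0+\sum_ke_k$, where $s_0$ is known and

$$e_k=(V_k-\min I_k)\,\mathbb I\{V_k\in I_k\}\in[0,a].$$

The observer can compute $\hat S=s_0+\frac m{m-b}\sum_{k\notin A}e_k$, and

$$S-\hat S=\frac m{m-b}\Big(\sum_{k\in A}e_k-\frac bm\sum_ke_k\Big).$$

Given all inputs and announcements, $A$ is still uniform. The bracket is thus a centered sum sampled without replacement, with variance at most $ba^2/4$. Hence $\mathbb E|S-\hat S|\le a\sqrt b$.

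Let $\hat Z=\operatorname{sgn}(\hat S)\,\mathbb I\{|\hat S|>aW\}$. If $\hat Z\ne Z$, then $aW$ or $-aW$ lies in the closed interval between $S$ and $\hat S$. This happens for at most $|S-\hat S|/a+1$ values of $W$. Therefore

$$\pi:=\Pr\{\hat Z\ne Z\}\le(\sqrt b+1)/\bar W\le u^{-2}.$$

By Fano's inequality, the observer's conditional entropy of $Z$ is at most $H(\mathrm{Bernoulli}(\pi))+\pi\ln2\le3\sqrt\pi\le3/u$. Summing over the votes gives, at termination,

$$\mathbb E\Psi_A\le3dR/\lambda^2.\tag{12}$$

**Step 4: The sum remains uncertain.** The observer's final law for the block is at most $e^{\Psi_A}$ times the uniform law on $\mathcal B_A$. By (7), the conditional density of $\sum_{k\in A}\mathbf X_k$ is at most

$$e^{\Psi_A}(e/b)^{d/2}\prod_{k\in A}|\mathcal B_k|^{-1/b}.$$

The observer knows $\Pi$ and the remaining summands, and conditioning cannot increase entropy. Moreover, $A$ is independent of $\mathcal B$. Using (11) and (12), we obtain

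$$
\begin{aligned}
h\Big(\sum_k\mathbf X_k\,\Big|\,\Pi\Big)&\ge\frac d2\ln\frac be-\mathbb E\Psi_A-\frac1m\mathbb E\ln\frac1{|\mathcal B|}\\
&\ge\frac d2\ln\frac be-\frac{dR\ln K}\lambda\Big(\ln2+\frac{11}\lambda\Big).
\end{aligned}
$$

Finally, $\frac1\lambda(\ln2+\frac{11}\lambda)\le\frac{\ln2}{\lambda-16}\le\frac1{\Lambda(r)}$ for suitable $C_1$ and $r_0$. ∎

## Appendix C: Proofs of Theorems 1–3

The bound (4) is affine in $R$. It therefore extends to randomized protocols by conditioning on the seed and averaging. From now on, $\Pi$ includes the seed. Since the Laplace law maximizes entropy for a given first absolute moment [26], any estimate $\hat{\mathbf Y}$ of $\mathbf Y$ based on $\Pi$ satisfies

$$\mathbb E\|\mathbf Y-\hat{\mathbf Y}\|_1\ge\frac d{2e}\exp\big(h(\mathbf Y\mid\Pi)/d\big).\tag{13}$$

All vectors $\mathbf X$ below are independent and uniform on $[-\frac12,\frac12]^d$.

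### A. Theorem 1

The upper bound is Lemma 1. For the lower bound, give $m\le M$ devices of the first cluster the inputs $\frac{2NG}{md}\mathbf X_k$, and give zero to all other devices. Then (2) holds and $\bar{\mathbf x}=\frac{2G}{md}\sum_k\mathbf X_k$. The ballots of the other devices are public constants, and those in the first cluster can be absorbed into $V_1$. By (13),

$$n\le1+\ln m-\frac1d\,h\Big(\sum_k\mathbf X_k\,\Big|\,\Pi\Big).$$

For $m=1$, the entropy is at least $-dR\ln2$, since each outcome is one bit. Hence $R\gtrsim n$.

Now take $m=\min\{M,\lfloor e^{n/2}\rfloor\}$. If $m<r_0$, then $\min\{n,\ln M\}=O(1)$ and the bound just proved suffices. Otherwise Lemma 2 with $b=1$ gives

$$\frac n2-\frac32\le\frac{2R\ln K}{\ln m}.$$

Since $n\ge4$, this yields $R\gtrsim n\min\{n,\ln M\}/\ln K$. ∎

### B. Theorem 2

*Lower bound.* Let $\mathbf x_{qk}=\frac{2G}d\mathbf X_{qk}$ and $\mathbf Y_q=\sum_k\mathbf X_{qk}$. Given the past, each outcome constrains only one cluster. The clusters are therefore independent given $\Pi$. The entropy power inequality [26], in the form $e^{2h(\sum_q\mathbf Y_q)/d}\ge\sum_qe^{2h(\mathbf Y_q)/d}$, and the AM–GM inequality give

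$$h\Big(\sum_q\mathbf Y_q\,\Big|\,\Pi\Big)\ge\frac d2\ln Q+\frac1Q\sum_qh(\mathbf Y_q\mid\Pi).\tag{14}$$

To bound $h(\mathbf Y_q\mid\Pi)$ from below, condition also on the inputs of the other clusters. What remains is a protocol in cluster $q$, to which Lemma 2 applies. Together with (13), this gives

$$n_1-\frac12\ln M\le\frac32+\frac12\ln\frac Mb+\frac{R\ln K}{\Lambda(M/b)}\qquad\text{whenever } M/b\ge r_0.\tag{15}$$

Take $b=\lceil Me^{-n_2}\rceil$, so that $\frac12\min\{M,e^{n_2}\}\le M/b\le e^{n_2}$. If $\min\{n_2,\ln M\}$ exceeds a large constant, (15) yields $R\gtrsim n_2\min\{n_2,\ln M\}/\ln K$. Otherwise this term is $O(n_1)$.

It remains to prove $R\gtrsim n_1$. Give every device of cluster $q$ the same input $\frac{2G}d\mathbf X_q$. Then $h(\mathbf X_q\mid\Pi)\ge-dR\ln2$, and (13)–(14) give $n_1\le1+R\ln2$.

*Upper bound.* Fix a group and a coordinate, and map the entries affinely to $\xi_k\in[0,1]$. We construct an unbiased estimate of $\sum_k\xi_k$ with variance $O(\sigma^2)$, where $\sigma=Me^{-n_1}$. With independent randomness across groups, the final $\ell_1$ error is then $O(G\sqrt Q\,\sigma/N)=O(\varepsilon)$. Dividing $\varepsilon$ by a constant gives (1) without changing the order of the cost.

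Let $U_k$ be public, independent, and uniform on $[0,1)$. With $j_*=\lceil n_2/\ln K\rceil$, write the base-$K$ expansion

$$\xi_k+U_k=\sum_{j=0}^{j_*}z_{kj}K^{-j}+\rho_k,\qquad 0\le\rho_k<K^{-j_*}.$$

The fractional parts of the $\xi_k+U_k$ are independent and uniform. Replacing each $\rho_k$ by its mean thus causes a centered error of variance at most $MK^{-2j_*}\le\sigma^2$.

Let $\Gamma_j=\sum_kz_{kj}$ and $s_j=\sigma K^j2^{-j/2}$. Let $m_0=0$, and for $j\ge1$ let $m_j$ be the known mean of $\Gamma_j$. Apply (3) with step $s_j$ and offset $m_j+s_jU_j'$, where $U_j'$ is a fresh uniform variable. Estimate $\Gamma_j$ by the midpoint of its cell. Given the digits, these errors are independent and uniform on $[-s_j/2,s_j/2]$. They add variance $\sum_jK^{-2j}s_j^2/12\le\sigma^2/6$. Subtracting the known $\sum_kU_k$ completes the estimate.

The search for $\Gamma_0$ takes $O(n_1)$ votes. Indices $j\ge1$ occur only when $n_2>0$, and then $\sigma=\sqrt Me^{-n_2}$. For them, $\mathbb E|\Gamma_j-m_j|\le K\sqrt M$ and $s_j\ge\sigma K/\sqrt2$. By (3) and Jensen's inequality, each takes $O(1+\min\{n_2,\ln M+\ln K\})$ expected votes. Multiplying by $j_*\le1+n_2/\ln K$ gives the claim. ∎

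### C. Theorem 3

The lower bound for the smaller input class, and hence for both, is (15) with $b=1$.

For the upper bound, (2) bounds every entry by $NG$. Round the entries to multiples of $\varepsilon/d$ and shift them. It then suffices to add, in each cluster and coordinate, integers $y_k\in[0,2^\ell)$ with $\ell=\log_2(G/\varepsilon)+O_{N,d}(1)$. Counting the groups separately would lose a constant factor. Instead, small teams take turns setting the threshold, and a code makes up for the slots that they miss.

Choose a prime $P\in(M2^\ell,M2^{\ell+1}]$. Split the cluster into $\tau=\lceil\ln M\rceil$ nearly equal teams. Use $\tau s$ slots, where $s=\lceil(\log_2P+\sqrt\ell)/(\tau-1)\rceil$. Each team is off duty during its own block of $s$ slots. Draw public independent uniform elements $\omega_j,o_k\in\mathbb Z_P$. Device $k$ chooses bits $z_{kj}$ for its on-duty slots uniformly among the solutions of

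$$\sum_jz_{kj}\omega_j\equiv y_k+o_k\pmod P.$$

At most three votes reveal whether some device has no solution, in which case we use Lemma 1. Otherwise the slot totals $\Gamma_j=\sum_kz_{kj}$ determine $\sum_ky_k$ modulo $P$, and hence exactly.

The maps $\mathbf z\mapsto\sum_jz_j\omega_j$ form a universal hash family. By the leftover hash lemma [27], the image of a uniform string of $(\tau-1)s$ bits has total variation distance at most $\frac12\sqrt{P2^{-(\tau-1)s}}\le2^{-\sqrt\ell/2}$ from uniform, on average over $\boldsymbol\omega$. Up to total variation $M2^{-\sqrt\ell/2}$, all devices therefore have solutions and all their bits are independent and uniform. The protocol always uses $O_M(\ell)$ votes, so this discrepancy changes the expectation by $o(\ell)$.

Consider a slot with $g$ devices off duty, where $g\asymp M/\ln M$. These devices can realize every threshold in $[\theta_0-g,\theta_0]$. For large $M$, this range contains all integers within $1+\sqrt{M\ln M}$ of $(M-g)/2$. With $\frac12\log_2M+O(\ln\ln M)$ votes, bisection either finds $\Gamma_j$ or shows that $|\Gamma_j-(M-g)/2|>\sqrt{M\ln M}$. For uniform bits, the latter event has probability at most $2M^{-2}$ by Hoeffding's inequality. When it occurs, we count group by group with $O(\ln M)$ votes.

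There are $\tau s=(1+O(1/\ln M))\ell+o(\ell)$ slots, which proves the upper bound. ∎

## Appendix D: Proof of Theorem 4

**Part (b).** For (5), $\nabla\mathcal F(\mathbf w)=\frac Ld\mathbf w-\bar{\mathbf x}$ and $\mathcal F(\mathbf w)-\mathcal F^\star=\frac d{2L}\|\nabla\mathcal F(\mathbf w)\|_2^2$. Every local Hessian is $\frac LdI$. These identities give A2 and A3 with the stated values of $\kappa$. The inputs in Appendix C-A satisfy (2) and $\|\bar{\mathbf x}\|_\infty\le G/d$, so A1 holds for them. An output $\hat{\mathbf w}$ yields the estimate $\frac Ld\hat{\mathbf w}$ of $\bar{\mathbf x}$, with error $\|\nabla\mathcal F(\hat{\mathbf w})\|_1$. The lower bound of Appendix C-A therefore applies.

**Part (a): accuracy of the anchors.** For both norms, $\|\cdot\|_1\le\|\cdot\|_*\le\sqrt d\|\cdot\|_2$. The rounding in Step 1 has dual-norm error at most $\varepsilon_t/2$. By A2, every $\mathbf x_{qk}$ in Step 3 thus satisfies $\|\mathbf x_{qk}\|_1\le G_t$. Lemma 1 applies to each call, conditionally on the past.

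Follow the chain $t\to t'\to\cdots\to0$. Each level $j<J$ occurs at most once, and its node $v$ satisfies $t<v+2^j$. Nodes of level $J$ add no error. For $\mathbf e_t=\mathbf c^{(t)}-\nabla\mathcal F(\mathbf w^{(t)})$, Minkowski's inequality gives

$$\big(\mathbb E\|\mathbf e_t\|_*^2\big)^{1/2}\le\frac{\varepsilon_t}2+\varepsilon_T+\sum_{j\ge0}2^{-j-1}\varepsilon_t\le\frac52\varepsilon_t.\tag{16}$$

**Descent.** Let $\Delta_t=\mathcal F(\mathbf w^{(t)})-\mathcal F^\star$. Smoothness gives

$$L(\Delta_{t+1}-\Delta_t)\le-\tfrac12\|\mathbf c^{(t)}\|_*^2+\|\mathbf c^{(t)}\|_*\|\mathbf e_t\|_*\le-\tfrac14\|\mathbf c^{(t)}\|_*^2+\|\mathbf e_t\|_*^2.\tag{17}$$

By A3, $\|\mathbf c^{(t)}\|_*^2\ge\frac12\|\nabla\mathcal F(\mathbf w^{(t)})\|_*^2-\|\mathbf e_t\|_*^2\ge L\Delta_t/\kappa-\|\mathbf e_t\|_*^2$. Hence

$$L\Delta_{t+1}+\tfrac18\|\mathbf c^{(t)}\|_*^2\le\Big(1-\frac1{8\kappa}\Big)L\Delta_t+\tfrac98\|\mathbf e_t\|_*^2.$$

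Put $\delta_t=L\,\mathbb E\Delta_t/\varepsilon_t^2$ and $\beta_t=\|\mathbf c^{(t)}\|_*/\varepsilon_t$. Taking expectations, dividing by $\varepsilon_{t+1}^2$, and using (16), we get

$$\delta_{t+1}+\tfrac18\mathbb E\beta_t^2\le\Big(1-\frac1{16\kappa}\Big)\delta_t+8,\qquad\delta_0\le\kappa.$$

Thus $\delta_t\le128\kappa$ for all $t$, and

$$\sum_{t<T}\mathbb E\beta_t^2\lesssim T.\tag{18}$$

Smoothness also gives $\|\nabla\mathcal F(\mathbf w^{(T)})\|_*^2\le2L\Delta_T$. Therefore

$$\mathbb E\|\nabla\mathcal F(\mathbf w^{(T)})\|_*^2\le256\,G^2e^{-T/(16\kappa)}\le\varepsilon^2.$$

**Cost.** Since $\ln(2G/\varepsilon_T)\lesssim n+\ln\kappa$, Step 2 costs $O(\kappa+n\min\{n,\ln M\})$.

For a step $t$ of level $j$, let $\bar\beta_t$ be the mean of $\beta_s$ over $t'\le s<t$. Then $G_t\le2^j\varepsilon_{t'}(1+\bar\beta_t)$. There are at most $T2^{-j}$ steps of level $j$, and their intervals are disjoint. By (18), their values $\mathbb E\bar\beta_t$ sum to $O(T2^{-j})$.

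If $j<J$, the ratio of $G_t$ to the requested accuracy is at most $2^{2j+1}e^{2^j/\kappa}(1+\bar\beta_t)$. Since $\Phi(y)\lesssim\ln^2(e+y)$, the step costs

$$O\big((1+j)^2+4^j/\kappa^2+\bar\beta_t\big).$$

Only levels with $2^j<T$ occur. The expected total over all levels below $J$ is therefore

$$O\big(T+T\min\{T,2^J\}/\kappa^2\big)=O\big(\kappa n+n\min\{n,\ln M\}\big).$$

If $j=J$, the integer vectors in a cluster have total $\ell_1$ norm at most $2dMG_t/\varepsilon_t$. By concavity and $\Phi(y)\lesssim\ln M\cdot\ln(e+y)$, the step costs

$$O\big(\ln M\,(\ln M+J+2^J/\kappa+\bar\beta_t)\big).$$

As $2^J\asymp\kappa\ln M$, the expected total is $O(n\ln M+n\ln\kappa)$. Such steps occur only if $2^J<T$, in which case $\ln M\lesssim n$. This proves (a). ∎

For Remark 3, the bound (16) is unchanged. Summing (17) gives $\sum_{t<T}\mathbb E\|\mathbf c^{(t)}\|_*^2\le4L\Delta+25T\varepsilon^2$, which yields the gradient bound and (18). The cost calculation then applies without the factor $e^{2^j/\kappa}$ and without level $J$.
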